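# f-DISSIMILARITY AND FINITE PARTITIONS: THE WORST-CASE RATE OF APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

When observations are grouped into finitely many cells, part of the separation among the underlying distributions is lost. For the separation measures of Györfi and Nemetz [9] this loss can be made arbitrarily small ([9], Theorem 6). The proof uses the uniform continuity of the generating function on the unit cube, and it leaves two questions:

(i) is there a rate of approximation common to all f-dissimilarities with values between 0 and 1?

(ii) what is the best rate that follows from a given modulus of continuity?

DEFINITION 1. A *generator* is a real, continuous, convex, positively homogeneous function $f$ on $[0,\infty)^n$, $n\ge2$. For probability measures $P=(P_1,\dots,P_n)$ with densities $p=(p_1,\dots,p_n)$ with respect to $\mu$, and a finite measurable partition $\mathcal A$, put
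$$D_f(P)=\int f(p)\,d\mu,\qquad D_f(P|\mathcal A)=\sum_{A\in\mathcal A}f(P(A)).$$
The *loss* of $\mathcal A$ is $D_f(P)-D_f(P|\mathcal A)$. Its infimum over partitions with at most $m$ cells is denoted by $L_m(f,P)$. We call $f$ *normalized* if $f(1,\dots,1)=0$ and $\sum_i f(e_i)=1$, where the $e_i$ are the unit vectors.

By [9], the loss is nonnegative and does not increase under refinement, and $0\le D_f\le1$ for normalized $f$.

For two distributions, Liu et al. [11] and Pillutla et al. [13], starting from Theorem 6 of [9], answered (i) with the rate $O(1/m)$. Boundedness matters here, since the Kullback–Leibler divergence can be lost almost entirely ([1], Proposition 5). For $n$ distributions, the worst loss of mutual information has order $m^{-2/(n-1)}$ (Kartowsky and Tal [10], Tal [14]). For Lipschitz generators the same upper bound follows from the polyhedral approximation of Dudley [5] and Bronshtein and Ivanov [3]. Convex functions which are merely bounded are treated in [6] and [7], but in integral norms for Lebesgue measure. In our problem the likelihood ratios may concentrate wherever $f$ is least regular.

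We show that the answer to (i) is negative for every $n\ge3$. We then answer (ii) for every $n\ge2$ and every concave modulus, up to constant factors in the loss and in the number of cells.

DEFINITION 2. A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,1]$ with $\omega(0)=0$. The class $F_n(\omega)$ consists of the generators satisfying $|f(s)-f(s')|\le\omega(\|s-s'\|_\infty)$ on $[0,1]^n$. Let $m_n(\omega,\varepsilon)$ be the least $m\ge1$ such that $L_m(f,P)\le\varepsilon$ for all $f\in F_n(\omega)$ and all $P$.

For $j=0,1,\dots$ put
$$t_j=\exp(1-2^j),\qquad W_j=\omega(t_j)/\varepsilon,\qquad b_j=(2^jW_j)^{1/2}.$$
Call a pair $(l,j)$ *admissible* if $l\le j$ and $2^{j-l}W_l\le W_j^2$. This implies $W_j\ge1$. Define
$$\Phi_2(\varepsilon)=1+\sum_{j:\,2^j\le W_j}b_j,\qquad \Phi_3(\varepsilon)=\Phi_2(\varepsilon)^2+\sum_{(l,j)\ \text{admissible}}b_lb_j,$$
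$$\Phi_n(\varepsilon)=1+\sum_{j:\,W_j\ge1}2^{(n-2)j}W_j^{(n-1)/2}\qquad(n\ge4).$$
Our main result, Theorem 4, is that
$$C^{-1}\Phi_n(C\varepsilon)\le m_n(\omega,\varepsilon)\le C\,\Phi_n(\varepsilon/C),$$
where $C$ depends only on $n$. It yields an integral test for the power law $m^{-2/(n-1)}$ on $F_n(\omega)$. For $n\ge3$, normalized $f$ and likelihood ratios at most $R$, the same proofs show that the worst-case number of cells has order $(\log R)^{n-2}\varepsilon^{-(n-1)/2}$ when $R$ is large and $\varepsilon$ is small.

Throughout, $d=n-1$ and $\Omega(t)=\omega(\min(t,1))/\varepsilon$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\lesssim$, $\gtrsim$, $\asymp$ depend only on $n$.

## 2. f-dissimilarity of three or more distributions

The following example uses likelihood ratio vectors which are incomparable and far apart on a logarithmic scale. Such staircases are familiar from the multiplicative approximation of Pareto curves, see e.g. [4].

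THEOREM 1. *Let $n\ge3$, $N\ge1$ and $0<\delta<1$. There are a normalized generator $f$ and measures $P$ on $N+1$ points such that $D_f(P)\ge1-\delta$, whereas $D_f(P|\mathcal A)\le m/N$ for every partition with $m$ cells.*

PROOF. Let $a=\delta/(2N)$ and
$$f(s)=\max_{1\le i\le N}\bigl(s_3-a^{-i}s_1-a^{-(N+1-i)}s_2\bigr)_+ .$$
This generator is normalized. For $k=1,\dots,N$ put
$$P_1(k)=a^{k+1},\qquad P_2(k)=a^{N+2-k},\qquad P_3(k)=\dots=P_n(k)=1/N,$$
and place the remaining masses at the point 0. Taking $i=k$ gives $f(P(k))\ge(1-\delta)/N$, so $D_f(P)\ge1-\delta$.

Suppose a cell $A$ contains points $1\le k<k'$. Each $i$ satisfies $i>k$ or $i<k'$. In the first case $a^{-i}P_1(A)\ge1$, and in the second $a^{-(N+1-i)}P_2(A)\ge1$. Hence $f(P(A))=0$. Every other cell contributes at most $P_3(A)\le1/N$. ∎

COROLLARY 1. *For $n\ge3$ and any sequence $\eta_m\to0$ there are a normalized $f$ and measures $P$ on a countable space with $L_m(f,P)\ge\eta_m$ for all sufficiently large $m$.*

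PROOF. Choose integers $N_1<N_2<\cdots$ with $\eta_m\le4^{-r-1}/2$ for $m>N_r/4$. Take $f_r,P^{(r)}$ from Theorem 1 with $N=N_r$ and $\delta=1/4$, on disjoint spaces $X_r$. Put $f=\sum_{r\ge1}2^{-r}f_r$ and $P=\sum_{r\ge1}2^{-r}P^{(r)}$. Since $0\le f_r(s)\le s_3$, the function $f$ is a normalized generator. Refining a partition by $X_r$ and its complement, we obtain
$$L_m(f,P)\ge4^{-r}L_m(f_r,P^{(r)})\ge4^{-r}/2\ge\eta_m$$
for $N_{r-1}/4<m\le N_r/4$. ∎

## 3. f-dissimilarity and separated sets

DEFINITION 3. For a concave function $h$ let
$$G_h(\xi,\xi')=h\Bigl(\frac{\xi+\xi'}2\Bigr)-\frac{h(\xi)+h(\xi')}2 .$$
A set is *$\gamma$-separated by $h$* if $G_h\ge\gamma$ at any two of its distinct points.

Note that $G_h$ is nonnegative and additive in $h$.

LEMMA 1. *Let $h\ge0$ be bounded, continuous, concave and nondecreasing in each variable on $[0,\infty)^d$. Then*
$$f_h(s)=-s_nh(s_1/s_n,\dots,s_d/s_n),$$
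*with value 0 for $s_n=0$, is a generator.*

(a) *If $h$ $\gamma$-separates a set $Y\subset[0,1]^d$ of $N$ points, there is $P$ with $L_m(f_h,P)\ge\gamma/4$ for $m\le N/2$.*

(b) *Suppose that $h\le M\Omega(1)$ and $h(\xi+te_i)-h(\xi)\le M\Omega(t)$ for all $\xi$, $i$ and $0\le t\le1$. Then $\varepsilon f_h/(nM)\in F_n(\omega)$.*

PROOF. The perspective of a concave function is concave, and boundedness gives continuity at $s_n=0$.

(a) Put $P(\xi)=(\xi_1,\dots,\xi_d,1)/(2N)$ for $\xi\in Y$, and place the remaining masses at one extra point. Splitting this point off does not increase the loss. The loss then equals
$$\sum_A\frac{|A|}{2N}\Bigl\{h(\bar\xi_A)-\frac1{|A|}\sum_{\xi\in A}h(\xi)\Bigr\},$$
where $A$ runs over at most $m$ cells partitioning $Y$ and $\bar\xi_A$ is the mean of $A$. If $|A|\ge2$, this mean is the average of the midpoints of all pairs in $A$, so the expression in braces is at least $\gamma$. Such cells contain at least $N-m$ points.

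(b) The function $-f_h$ is nonnegative and superadditive, hence nondecreasing. Within the unit cube, increasing $s_i$ by $t$ raises it by at most $Ms_n\Omega(t/s_n)$ if $i\le d$, and by at most $t\sup h$ if $i=n$. By concavity of $\Omega$, both bounds are at most $M\Omega(t)$. ∎

We shall build $h$ from the step function $\psi(z)=\min(2,e^{z/(2n)})$, which is 1-Lipschitz.

LEMMA 2. *Let $e^{Z/n}$ be concave, let $z$ be real, and put $S=\psi(Z-z)$. Then $S$ is concave. If $Z(\xi)-z\in[0,1]$, then*

(a) *$G_S(\xi,\xi')\ge\min\{1/2,\,G_Z(\xi,\xi')/(8n)\}$ whenever $Z(\xi')-z\in[0,1]$;*

(b) *$G_S(\xi,\xi')\ge1/4$ whenever $Z(\xi')-z\ge3n$.*

PROOF. The function $\varphi=e^{(Z-z)/(2n)}$ has a concave square, so $\varphi$ and $S$ are concave. Let $u,u',w$ be the values of $\varphi$ at $\xi$, $\xi'$ and their midpoint. Then
$$w^2\ge(u^2+u'^2)/2,\qquad w^2=uu'e^{G_Z(\xi,\xi')/n}.$$
In (a) we have $u,u'\in[1,3/2]$. Averaging the two relations gives $w^2\ge((u+u')/2)^2+G_Z/(2n)$. The assertion follows by considering $w\ge2$ and $w<2$ separately. In (b) we have $u'^2\ge e^3>8$, so $S=2$ at $\xi'$ and at the midpoint, while $S(\xi)\le3/2$. ∎

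We also use the elementary inequality
$$\log\frac{e^v+e^{v'}}2-\frac{v+v'}2\ge\frac{\eta^2}9\qquad(|v-v'|\ge\eta,\ \ 0<\eta\le1).\tag{1}$$

THEOREM 2. *For every $n\ge2$, every modulus $\omega$ and every $\varepsilon>0$, we have $m_n(\omega,c\varepsilon)\ge c\,\Phi_n(\varepsilon)$.*

PROOF. Write $\Phi_n[W]$ to display the dependence on the sequence $(W_j)$. Fix an integer $q=q(n)$ with $2^{q-1}\ge20n+1$, and put
$$V_j=W_{j+q},\qquad \tau_j=\exp(-20n2^j)\ge t_{j+q-1}.$$
We first check that
$$\Phi_n(\varepsilon/t_q)=\Phi_n[t_qW]\lesssim\Phi_n[V].\tag{2}$$
The map $j\mapsto j'=\max(j-q,0)$ is at most $(q+1)$-to-one, and concavity gives $t_qW_j\le V_{j'}$. This proves (2) for the single sums. For the double sum we must also check that admissibility is preserved. If $(l,j)$ is admissible for $t_qW$ and $j\ge q$, then $2^{j'-l'}V_{l'}\le2^{j-l}W_l\le W_j^2=V_{j'}^2$. If $j<q$, then $l'=j'=0$ and $V_0\ge t_qW_j\ge1$.

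For the rest of this proof, $b_j$ and admissibility refer to $V$. By (2) and Lemma 1, it suffices to find $h$ satisfying Lemma 1(b) with $M\lesssim1$ which $c$-separates $\gtrsim\Phi_n[V]$ points. The term 1 in $\Phi_n$ needs no construction, since $m_n\ge1$. The two summands of $\Phi_3$ may be treated separately.

To *thin* a finite set of indices, group them according to the interval $[2^k,2^{k+1})$ containing $V_j$, and keep the largest index of each group. For fixed $\alpha,\beta>0$, thinning retains a constant fraction of $\sum2^{\alpha j}V_j^\beta$. A thinned set $J$ satisfies $\sum_JV_j\le3\max_JV_j$ and
$$\sum_{j\in J}V_j\min(1,t/\tau_j)\le4\Omega(t).\tag{3}$$
Indeed, the indices with $t_{j+q}\le t$ contribute at most $3\Omega(t)$. By concavity, any other index contributes at most $\Omega(t)t_{j+q}/t_{j+q-1}$, and these ratios have sum less than 1.

*The case $n\ge4$.* Let $J$ be the thinning of $\{j:V_j\ge1\}$. For $j\in J$ write $K=2^j$ and $\eta=1/\lfloor\sqrt{V_j}\rfloor$, and put
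$$v_i=\log(1+\xi_i/\tau_j),\qquad Z_j(\xi)=\sum_{i=1}^dv_i,\qquad S_j=\psi(Z_j-2dK).\tag{4}$$
A product of powers of nonnegative concave functions is concave if the exponents are nonnegative with sum at most 1. Thus $e^{Z_j/n}$ is concave.

Let $Y_j$ consist of the points for which all $v_i$ belong to $\eta\mathbb Z$ and
$$K\le v_i<2K\quad(i<d),\qquad 2dK\le\sum_{i=1}^dv_i<2dK+1.$$
Then $Y_j\subset[\tau_j,1]^d$ and $|Y_j|=K^{d-1}\eta^{-d}\gtrsim2^{(d-1)j}V_j^{d/2}$. By (1) and Lemma 2(a), $S_j$ $(72nV_j)^{-1}$-separates $Y_j$.

If $\xi\in Y_j$ and $\xi'\in Y_l$ with $l<j$, then
$$Z_j(\xi')\ge d\log(\tau_l/\tau_j)\ge10ndK\ge2dK+3n,$$
so Lemma 2(b) applies. Hence $h=\sum_JV_jS_j$ $c$-separates $\bigcup_JY_j$. Its size and increments are controlled by (3).

*The case $n=2$.* With $K=2^j$ and $a\ge1$, define
$$U_j(x)=\min\{\log(1+e^{5K}x),\,3K\},\qquad X_j(a)=\{e^{-4K-k/\sqrt a}:\ k\in\mathbb Z,\ 0\le k<K\sqrt a\}.$$
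If $x\in X_j(a)$ and $|\log(x'/x)|\ge a^{-1/2}$, then
$$G_{U_j}(x,x')\ge\frac1{512a}.\tag{5}$$
To see this, note that in one variable $G$ increases with the interval, so we may assume $x'=x\exp(\pm a^{-1/2})$. The interval then has length at least $x/(2\sqrt a)$, and $-U_j''\ge(4x)^{-2}$ on it. In particular, (5) holds when $x'$ is another point of $X_j(a)$ or belongs to a grid with a different index.

Let $J$ be the thinning of $\{j:2^j\le V_j\}$. By (5), the function $h=\sum_J2^{-j}V_jU_j$ $c$-separates $\bigcup_JX_j(2^{-j}V_j)$, a set of at least $\sum_Jb_j$ points. Moreover $h\le3\sum_JV_j$, and
$$U_j(x+t)-U_j(x)\le\min(3\cdot2^j,\ t/\tau_j),\tag{6}$$
so (3) applies again.

*The case $n=3$.* The function $h(x)+h(y)$, with $h$ as just constructed, accounts for $\Phi_2^2$. It remains to treat the admissible pairs.

For $V_l\ge1$, the indices $j$ with $(l,j)$ admissible form an interval $[l,j(l)]$, and $j(l)$ is nondecreasing in $l$. For a given $l$ write
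$$K=2^l,\qquad \Delta=V_{j(l)},\qquad \theta_j=2^{l-j}V_j/V_l,\qquad \rho=K\Delta/V_l .$$
On this interval
$$\theta_j\Delta\ge1,\qquad 1\le\Delta\le V_j,\qquad \theta_j\le2^{l-j},\qquad \rho\le K.$$
If $\rho<1$, then $2^{-j}V_j=\theta_j\Delta/\rho>1$ throughout the interval. The pairs with such $l$ contribute at most $\Phi_2^2$ altogether, so we consider only the indices $l$ with $\rho\ge1$.

Let $\Lambda$ be the thinning of these indices, and put $B_l=b_l\sum_{j=l}^{j(l)}b_j$. If $l^*$ is the retained index in the group of $l$, then $b_j\lesssim2^{(j-l^*)/2}b_{l^*}$ for $l\le j\le l^*$. Since $j(l)\le j(l^*)$, this gives $B_l\lesssim2^{(l-l^*)/2}B_{l^*}$. It therefore suffices to separate $\gtrsim\sum_\Lambda B_l$ points.

For $l\in\Lambda$, let $J_l$ be the thinning of $[l,j(l)]$. Define
$$u_l(x)=\sum_{j\in J_l}\theta_jU_j(x),\qquad Z_l(x,y)=u_l(x)+\log(1+y/\tau_l),$$
$$h_l=\Delta\sum_{0\le r<V_l/\Delta}\psi(Z_l-z_r),\qquad z_r=10K+9\rho r,$$
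and put $h=\sum_\Lambda h_l$. Here $\tau_l=e^{-60K}$, $10K\le z_r<19K$, and $0\le u_l\le3K\sum_{J_l}V_j/V_l\le9K$. The function $e^{Z_l/3}$ is concave, because each $e^{U_j}$ is concave and $\sum\theta_j\le2$.

Let $Y_l$ consist of the points $(x,y)$ with
$$x\in\bigcup_{j\in J_l}X_j(\theta_j\Delta),\qquad Z_l(x,y)=z_r+k/\sqrt\Delta,$$
for integers $0\le r<V_l/\Delta$ and $0\le k<\sqrt\Delta$. Each choice of $x,r,k$ determines one $y$, and $\tau_l\le y\le1$ because $K\le Z_l-u_l\le20K$. Hence
$$|Y_l|\ge\frac{V_l}{\sqrt\Delta}\sum_{j\in J_l}2^j\sqrt{\theta_j\Delta}=b_l\sum_{j\in J_l}b_j\gtrsim B_l .$$

We check the separation. Two points with the same $l$ and $r$ satisfy $G_{Z_l}\ge1/(512\Delta)$, by (5) if their first coordinates differ and by (1) otherwise. Thus $G_h\ge c$ by Lemma 2(a). Points with the same $l$ and different $r$ are covered by Lemma 2(b), since $9\rho\ge9$. The same lemma covers $\xi\in Y_l$ and $\xi'\in Y_{l'}$ with $l'<l$, since $Z_l(\xi')\ge\log(\tau_{l'}/\tau_l)\ge30K\ge z_r+9$.

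Finally we check Lemma 1(b). We have $h_l\le4V_l$, and increasing $y$ by $t$ raises $h_l$ by at most $4V_l\min(1,t/\tau_l)$. So (3) controls the size of $h$ and its increments in $y$.

Now fix $y$, increase $x$ by $t$, and let $v$ be the resulting increment of $u_l$. By (3) and (6),
$$\Delta\min(1,v)+\Delta v/\rho\le4\sum_{j\in J_l}V_j\min(1,t/\tau_j)\lesssim\Omega(t).\tag{7}$$
The function $\Psi(z)=\sum_r\psi(z-z_r)$ has derivative $\lesssim1$, since $\psi'(z)\le e^{z/6}$ and $\psi'(z)=0$ for $z\ge5$. It increases by at most $\int\psi'=2$ on any interval of length $9\rho$. Thus its increment over a length $v$ is $\lesssim\min(1,v)+v/\rho$, and by (7) each $h_l$ increases by $\lesssim\Omega(t)$. To sum over $l$, distinguish three cases.

- If $y\ge e^{-35K}$, then $Z_l-z_r\ge6$ for all $r$, and $h_l$ does not change.
- If $y\le e^{-60K}$, then $Z_l\le9K+1$, where $\Psi'\lesssim e^{-K/6}$. By (7) and $\rho\le K$, the increment is $\lesssim Ke^{-K/6}\Omega(t)$. This is summable over $K=2^l$.
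- The inequalities $e^{-60K}<y<e^{-35K}$ hold for at most one $l$.

Therefore $h$ increases by $\lesssim\Omega(t)$. ∎

## 4. f-dissimilarity and convex majorants

DEFINITION 4. Let $H_k$ be the class of continuous, concave, coordinatewise nondecreasing functions on $[0,\infty)^k$ which increase by at most $\Omega(t)$ when any one variable moves from 0 to $t$. The class $H_0$ consists of the constants. For $E\subset[0,1]^k$, write $\operatorname{cost}(E)\lesssim N$ if every $h\in H_k$ has at most $CN$ continuous convex majorants on $[0,1]^k$ whose minimum is at most $h+C$ on $E$.

Put $I_j=[t_{j+1},t_j]$. This interval is a union of $2^j$ intervals of the form $[\beta,e\beta]$. Decompositions on geometric scales near the boundary are also used in [6] and [7]. The next lemma removes one variable at a time. It is Dudley's argument [5], applied to a partial Moreau envelope [12].

LEMMA 3. *Let $h(x,y)\in H_k$, where $y$ is one variable, and let $A\ge1$ and $0<\beta\le1/e$. There are at most $4\sqrt A$ majorants of $h$ on $[0,1]^k$ of the form $H(x)+\chi(y)$, with $H\in H_{k-1}$ and $\chi$ a convex quadratic, whose minimum is at most $h+1$ wherever*
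$$\beta\le y\le e\beta,\qquad y\,\partial_y^+h(x,y)\le A.$$

PROOF. Let $\kappa=A/\beta^2$. For each multiple $z$ of $\beta/\sqrt A$ in $[0,e\beta]$ put
$$\chi_z(y)=\kappa(y-z)^2/2,\qquad H_z(x)=\max_{0\le y\le1}\{h(x,y)-\chi_z(y)\}.$$
Partial maximization preserves concavity, monotonicity and the increment bounds, so $H_z\in H_{k-1}$. Clearly $H_z+\chi_z\ge h$.

At a point as in the statement, let $w=\partial_y^+h(x,y)$ and $z^*=y-w/\kappa$. Then $z^*\in[0,e\beta]$. Bounding $h(x,\cdot)$ by its tangent at $y$ gives
$$H_z(x)+\chi_z(y)-h(x,y)\le\kappa(z-z^*)^2/2 .$$
This is at most $1/2$ for one of the chosen $z$. ∎

For $y\le t_j$ concavity gives $y\,\partial_y^+h\le W_j$. Therefore
$$\operatorname{cost}(E)\lesssim N\ \Longrightarrow\ \begin{cases}\operatorname{cost}(E\times I_j)\lesssim2^jW_j^{1/2}N,&W_j\ge1,\\ \operatorname{cost}(E\times[0,t_j])\lesssim N,&W_j<1.\end{cases}\tag{8}$$
The second line uses the majorant $h(x,0)+W_j\max(1,y/t_j)$.

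LEMMA 4. *For all $j$ and $l$,*
$$\operatorname{cost}([0,t_j])\lesssim1+W_j,\qquad \operatorname{cost}(I_l)\lesssim b_l+2^l,\tag{9}$$
$$\operatorname{cost}([0,t_j]\times I_l)\lesssim(1+W_j)\bigl(b_l+2^l\sqrt{1+W_j}\bigr).\tag{10}$$

PROOF. For the first bound, divide $[0,t_j]$ into at most $1+W_j$ intervals on which $h$ increases by at most 1, and take tangents at the right endpoints. This is the division by levels used in [11].

For (10), divide $I_l$ into $2^l$ intervals $[\beta,e\beta]$ and put $\delta_\beta=h(0,\beta)-h(0,\beta/e)$. Then $\sum\delta_\beta\le W_l$. For $x\le t_j$ and $y\in[\beta,e\beta]$,
$$y\,\partial_y^+h(x,y)\le5\{h(x,\beta)-h(x,\beta/e)\}\le5(\delta_\beta+W_j).$$
Lemma 3 and the first bound give $\lesssim(1+W_j)\sum_\beta(1+\delta_\beta+W_j)^{1/2}$ majorants, and the Cauchy–Schwarz inequality yields (10). The same argument without the variable $x$ gives the second bound in (9). ∎

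The next estimate gains a factor $2^{(l+j)/2}$ over two applications of (8). Its proof uses squares of equal mass, an idea going back to Birman and Solomyak [2]. We need Besicovitch's covering theorem ([8], Chapter I): *if each point of a bounded plane set is the centre of a given closed square parallel to the axes, then a countable subfamily covers the set with multiplicity bounded by an absolute constant.*

LEMMA 5. *If $l\le j$ and $W_j\ge1$, then $\operatorname{cost}(I_j\times I_l)\lesssim b_lb_j$.*

PROOF. Average $h(xe^{-u},ye^{-v})$ against a smooth density supported on small positive $u,v$. The result belongs to $H_2$, is smooth in the open quadrant, and is uniformly close to $h$ on $[0,1]^2$. So we may assume that $h$ is smooth there.

Put $\lambda=(2^{j-l}W_l/W_j)^{1/2}\ge1$, so that
$$\lambda2^lW_j=\lambda^{-1}2^jW_l=b_lb_j .$$
On $T=[t_{j+1}/e,et_j]\times[t_{l+1}/e,et_l]$ consider the measure
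$$d\nu=\bigl\{\lambda x^2|h_{xx}|+\lambda^{-1}(y^2|h_{yy}|+yh_y)\bigr\}\frac{dx\,dy}{xy}.$$
The function $h-xh_x$ has $x$-derivative $x|h_{xx}|$ and lies between $h(0,y)$ and $h(x,y)$. Hence $\int x|h_{xx}|\,dx\le\Omega(et_j)\le eW_j$ on each horizontal section of $T$. Likewise $\int(y|h_{yy}|+h_y)\,dy\le2eW_l$ on each vertical section. Thus $\nu(T)\lesssim b_lb_j$.

For $(x_0,y_0)\in I_j\times I_l$ and $0<r\le1$ let
$$B_r=\{(x,y):|\log(x/x_0)|\le r,\ |\log(y/y_0)|\le r/\lambda\}\subset T .$$
We claim that the tangent plane $\ell$ at $(x_0,y_0)$ satisfies
$$0\le\ell-h\le C_1\nu(B_r)\quad\text{on }B_r,\tag{11}$$
with an absolute constant $C_1$.

The sides of $B_r$ have orders $rx_0$ and $ry_0/\lambda$. Rescaling $B_r$ affinely to the unit square turns $h$ into a concave function $U$ with
$$M:=\iint(|U_{xx}|+|U_{yy}|)\lesssim\nu(B_r).$$
Concavity gives $\iint|U_{xy}|\le M/2$. Choose $x_1,y_1$ with $\int|U_{xx}(x,y_1)|\,dx\le M$ and $\int|U_{yy}(x_1,y)|\,dy\le M$. On each of these two lines, $U$ is within $M$ of an affine function. Also
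$$|U(x,y)-U(x,y_1)-U(x_1,y)+U(x_1,y_1)|\le M/2.$$
After subtracting an affine function, we therefore have $|U|\le3M$. The image of $(x_0,y_0)$ lies in $[1/4,1/2]^2$, where concavity bounds both partial derivatives by $24M$ in absolute value. This proves (11).

Let $E$ be the part of $I_j\times I_l$ where $yh_y>(C_1+1)\lambda^2$. By Lemma 3 and (9), the rest of $I_j\times I_l$ requires $\lesssim2^l\lambda W_j=b_lb_j$ majorants.

For $(x_0,y_0)\in E$ we have $\nu(B_1)\ge1$. Otherwise (11) would give, for $|\log(x/x_0)|\le1$,
$$h(x,y_0e^{1/\lambda})-h(x,y_0)\ge y_0h_y(x_0,y_0)/\lambda-C_1\ge\lambda,$$
and the last term of $\nu$ alone would give $\nu(B_1)\ge2$.

So at each point of $E$ we can choose $r$ with $\nu(B_r)=1$. In the coordinates $(\log x,\lambda\log y)$ these rectangles are squares centred at their points. A Besicovitch subcover has $\lesssim\nu(T)$ members. By (11), the corresponding tangent planes approximate $h$ on $E$ within $C_1$. ∎

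THEOREM 3. *Let $n\ge2$, $f\in F_n(\omega)$ and $\varepsilon>0$. There is a division of $[0,\infty)^n$ into at most $C\Phi_n(\varepsilon)$ Borel cones whose inverse images under $p$ form, for every $P$, a partition with loss at most $C\varepsilon$.*

PROOF. We first show that
$$\operatorname{cost}([0,1]^d)\lesssim\Phi_n(\varepsilon).\tag{12}$$
If $W_0<1$ this follows from (8). Otherwise let $j^*\ge1$ be the first index with $W_{j^*}<1$.

*The case $n=2$.* Let $j$ be the first index with $2^j>W_j$. By (9), each $I_l$ with $l<j$ has cost $\lesssim b_l$. The interval $[0,t_j]$ has cost $\lesssim1+W_j\le1+b_j\lesssim b_{j-1}$.

*The case $n=3$.* The square is covered by $[0,t_{j^*}]^2$, which has bounded cost, and by the strips $[0,t_l]\times I_l$, $l<j^*$, together with their mirror images. Fix such an $l$, and let $j>l$ be the first index for which both $2^j>W_j$ and $2^{j-l}W_l>W_j^2$.

For $l\le i<j$ we have $W_i\ge1$, and Lemma 5 bounds the cost of $I_i\times I_l$ by $Cb_lb_i$. Either $(l,i)$ is admissible, or $b_lb_i$ is a term of $\Phi_2^2$. By (10) and the choice of $j$, the remaining set $[0,t_j]\times I_l$ has cost
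$$\lesssim b_l^2+W_jb_l+2^lW_j^{3/2}\lesssim b_l^2+b_lb_j\lesssim b_l^2+b_lb_{j-1}.$$
Summation over $l$ gives (12).

*The case $n\ge4$.* Divide the cube into products of the intervals $I_0,\dots,I_{j^*-1}$ and $[0,t_{j^*}]$. For $j^*>j_1\ge\dots\ge j_d$, Lemma 5 and (8) give
$$\operatorname{cost}(I_{j_1}\times\dots\times I_{j_d})\lesssim2^{(j_1+j_2)/2+j_3+\dots+j_d}\prod_iW_{j_i}^{1/2}.\tag{13}$$
By (8), a product containing factors $[0,t_{j^*}]$ obeys the same bound when these factors are assigned the index 0. If only one factor $I_j$ remains, use (9) and $W_j\le b_0b_j$.

Put $T_j=2^{(d-1)j}W_j^{d/2}$. The right side of (13) equals $2^{-a}\prod_iT_{j_i}^{1/d}$, where, since $d\ge3$,
$$a=\frac1d\sum_{i=3}^d\Bigl(\frac{j_1+j_2}2-j_i\Bigr)\ge\frac{j_1-j_d}{2d}.$$
Bound the product by $\sum_iT_{j_i}$. At most $(2k+1)^d$ tuples contain a given index and have $j_1-j_d=k$. The total cost is therefore $\lesssim\sum_{j<j^*}T_j$, which proves (12).

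Now let $g(s)=\sum_if(e_i)s_i-f(s)$. This function is nonnegative, concave and homogeneous, hence nondecreasing. The loss of a partition equals $\sum_Ag(P(A))-\int g(p)\,d\mu$.

Divide the orthant according to the first maximal coordinate, and consider for instance the part where this is $s_n$. With the minimum taken coordinatewise, the function $h(\xi)=g(\min(\xi,1),1)/(2\varepsilon)$ belongs to $H_d$, because $t|f(e_i)|\le t\omega(1)\le\omega(t)$. Take majorants $q_r$ from (12), and subdivide according to the first $r$ minimizing $q_r(s_1/s_n,\dots,s_d/s_n)$.

Let $A$ be the inverse image of one of these cones, and put $\xi=(p_1,\dots,p_d)/p_n$ on $A$. If $P_n(A)=0$, all the measures vanish on $A$. Otherwise Jensen's inequality for $q_r$ gives
$$g(P(A))\le2\varepsilon\int_Aq_r(\xi)\,dP_n\le\int_Ag(p)\,d\mu+C\varepsilon P_n(A).$$
Summation over the cells and over the $n$ parts completes the proof. ∎

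## 5. Characterization of the rate of approximation

Since $\Phi_n$ is nonincreasing in $\varepsilon$, Theorems 2 and 3 give the main result.

THEOREM 4. *For each $n\ge2$ there is a constant $C$ such that, for every modulus $\omega$ and every $\varepsilon>0$,*
$$C^{-1}\Phi_n(C\varepsilon)\le m_n(\omega,\varepsilon)\le C\,\Phi_n(\varepsilon/C).$$

*Remark 1.* The cones in Theorem 3 depend on $f$ but not on $P$. The lower bound allows the partition to depend on both. Thus adapting the cones to $P$ improves only the constants in the worst case.

Let $E_m(\omega)$ be the supremum of $L_m(f,P)$ over $f\in F_n(\omega)$ and all $P$. In evaluating $\Phi_3$ we use
$$\max\Bigl\{\Phi_2^2,\ \sum_{W_j\ge1}b_j^2\Bigr\}\le\Phi_3\le2\Bigl(1+\sum_{W_j\ge1}b_j\Bigr)^2.\tag{14}$$

COROLLARY 2. *We have $E_m(\omega)=O(m^{-2/(n-1)})$ if and only if*
$$\int_1^\infty\Bigl(\frac{\omega(e^{-v})}v\Bigr)^{1/2}dv<\infty\quad(n=2,3),\qquad \int_1^\infty v^{n-3}\omega(e^{-v})^{(n-1)/2}\,dv<\infty\quad(n\ge4).$$

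PROOF. By Theorem 4, the power law holds if and only if $\varepsilon^{(n-1)/2}\Phi_n(\varepsilon)$ stays bounded as $\varepsilon\to0$. Every fixed index eventually enters the sums. With (14), the condition is therefore the convergence of $\sum(2^j\omega(t_j))^{1/2}$ for $n=2,3$, and of $\sum2^{(n-2)j}\omega(t_j)^{(n-1)/2}$ for $n\ge4$. Cauchy condensation gives the integrals. ∎

Every Hölder modulus passes this test, so it covers Matusita's affinity and mutual information. The power law first fails on the logarithmic scale.

COROLLARY 3. *Let $\beta>0$ and $\omega(t)=(\beta+1+\log(1/t))^{-\beta}$. Put $\beta_2=1$ and $\beta_n=2(n-2)/(n-1)$ for $n\ge3$. As $m\to\infty$, $E_m(\omega)$ has the following exact order, with constants depending on $n$ and $\beta$.*

| | $\beta<\beta_n$ | $\beta=\beta_n$ | $\beta>\beta_n$ |
|---|---|---|---|
| $n=2$ | $m^{-1-\beta}$ | $(\log m/m)^2$ | $m^{-2}$ |
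| $n=3$ | $m^{-\beta}$ | $(\log m)^2/m$ | $m^{-1}$ |
| $n\ge4$ | $m^{-\beta/(n-2)}$ | $(\log m/m)^{2/(n-1)}$ | $m^{-2/(n-1)}$ |

PROOF. The function $\omega$ is concave, and $W_j\asymp2^{-\beta j}/\varepsilon$. The sum in $\Phi_2$ stops at $2^j\asymp\varepsilon^{-1/(1+\beta)}$, and the sums over $W_j\ge1$ stop at $2^j\asymp\varepsilon^{-1/\beta}$. For $\beta\ne\beta_n$, each sum has the order of its first or last term. For $\beta=\beta_n$, it has $\asymp\log(1/\varepsilon)$ comparable terms. In all three cases the outer members of (14) have the same order. Inverting the bounds of Theorem 4 gives the table. ∎

Finally we restrict the distributions instead of the generator.

COROLLARY 4. *Let $n\ge3$, $R\ge e^{20n}$ and $0<\varepsilon\le\varepsilon_0(n)$. Consider all normalized $f$, and all $P$ with $p_i\le Rp_k$ almost everywhere for all $i,k$. The least $m$ for which $L_m(f,P)\le\varepsilon$ throughout this class satisfies*
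$$m\asymp(\log R)^{n-2}\,\varepsilon^{-(n-1)/2}.$$

PROOF. For normalized $f$, the function $g$ in the proof of Theorem 3 lies between 0 and 1 on the unit cube. The ratio vectors in that proof now belong to $[1/R,1]^d$, where the partial slopes of $g(\cdot,1)$ are at most $R$ by concavity. Map this cube affinely onto $[0,1]^d$. Then (12) and the subsequent argument apply with $\omega(t)=\min(1,Rt)$. For this modulus $\varepsilon W_j=\min(1,Re^{1-2^j})$, so $\Phi_n(\varepsilon)\lesssim(\log R)^{n-2}\varepsilon^{-(n-1)/2}$, by (14) when $n=3$. This gives the upper bound.

For the lower bound take the largest $j$ with $\tau_j\ge1/R$, so that $2^j\asymp\log R$. Use the single function $S_j$ of (4) and its set $Y_j$, with $V_j$ replaced by $V=c/\varepsilon\ge1$. Then $|Y_j|\gtrsim(\log R)^{n-2}\varepsilon^{-(n-1)/2}$. The measures in Lemma 1(a) have likelihood ratios at most $R$, because $Y_j\subset[1/R,1]^d$ and the extra point has all its masses in $[1/2,1]$. For $m\le|Y_j|/2$, the loss for $f=f_{S_j}$ is at least $1/(288nV)$.

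Moreover,
$$\sum_if(e_i)-f(1,\dots,1)=S_j(1,\dots,1)-S_j(0,\dots,0)\in(0,2].$$
Hence $f$ is normalized by adding a linear function and multiplying by a factor of at least $1/2$. The resulting loss exceeds $\varepsilon$ when $c$ is small enough. ∎

## REFERENCES

[1] Bhatt, A., Nazer, B., Ordentlich, O. and Polyanskiy, Y. (2018). Information-distilling quantizers, arXiv:1812.03031.

[2] Birman, M. Sh. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, *Mat. Sbornik*, **73**, 331–355.

[3] Bronshtein, E. M. and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra, *Siberian Math. J.*, **16**, 852–853.

[4] Diakonikolas, I. and Yannakakis, M. (2008). Succinct approximate convex Pareto curves, *Proc. 19th ACM-SIAM Symposium on Discrete Algorithms*.

[5] Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory*, **10**, 227–236.

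[6] Gao, F. and Wellner, J. A. (2015). Entropy of convex functions on $\mathbb R^d$, arXiv:1502.01752.

[7] Guntuboyina, A. and Sen, B. (2013). Covering numbers for convex functions, *IEEE Trans. Inf. Theory*, **59**, 1957–1965.

[8] Guzmán, M. de (1975). *Differentiation of Integrals in $\mathbb R^n$*, Lecture Notes in Math. 481, Springer.

[9] Györfi, L. and Nemetz, T. (1978). f-dissimilarity: a generalization of the affinity of several distributions, *Ann. Inst. Statist. Math.*, **30**, Part A, 105–113.

[10] Kartowsky, A. and Tal, I. (2017). Greedy-merge degrading has optimal power-law, arXiv:1701.02119.

[11] Liu, L., Pillutla, K., Welleck, S., Oh, S., Choi, Y. and Harchaoui, Z. (2021). Divergence frontiers for generative models: sample complexity, quantization effects, and frontier integrals, *Advances in Neural Information Processing Systems*, **34**.

[12] Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France*, **93**, 273–299.

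[13] Pillutla, K., Liu, L., Thickstun, J., Welleck, S., Swayamdipta, S., Zellers, R., Oh, S., Choi, Y. and Harchaoui, Z. (2023). MAUVE scores for generative models: theory and practice, *J. Mach. Learn. Res.*, **24**.

[14] Tal, I. (2017). On the construction of polar codes for channels with moderate input alphabet sizes, *IEEE Trans. Inf. Theory*, **63**, 1501–1509.
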